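\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Vertices of the SDP-RLT Relaxation of Quadratic Programs with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SDP-RLT relaxation of a quadratic program with box constraints in $n$ variables minimizes a linear function over a convex set that depends only on $n$. We study the vertices of this set, i.e., the points that are optimal for an open set of instances. The vertices of the RLT relaxation are half-integral, and those of several closely related semidefinite relaxations have rank one. We show that both properties fail for the SDP-RLT relaxation, and we determine by how much. A number in $[0,1]$ is a coordinate of a vertex, for some $n$, if and only if it is algebraic. The number of vertices and the largest algebraic degree of a coordinate are both $2^{\Theta(n^2)}$, and the largest rank of a vertex is $n-\Theta(\sqrt n)$. For every $n\geq 24$, our construction gives an algorithm that generates instances with an inexact SDP-RLT relaxation. The optimal solution of the relaxation is known in advance, is unique, and does not change under small perturbations of the data.
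\end{abstract}

{\small\textbf{\textit{Keywords---}} Box-constrained quadratic programming, Reformulation-linearization technique, Semidefinite relaxation, Vertices of spectrahedra, Algebraic degree}

{\bf AMS Subject Classification:} 90C20, 90C22, 90C26, 52C25

\section{Introduction}

Given a symmetric $n\times n$ matrix $Q$ and a vector $c\in\R^n$, the quadratic program with box constraints is
\[
\textrm{(BoxQP)}\quad \ell^*=\min\left\{\tfrac12x^TQx+c^Tx:\ x\in[0,1]^n\right\}.
\]
The problem is NP-hard, and global methods for it depend on lower bounds from convex relaxations. This paper concerns the geometry of one of the most widely used of these relaxations.

\subsection{RLT and SDP-RLT Relaxations}

Both relaxations replace $xx^T$ by a symmetric matrix $X$. We identify $(x,X)$ with
\[
Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix},
\]
whose rows and columns are indexed by $0,\ldots,n$. Let $e^0,\ldots,e^n$ be the unit vectors of $\R^{n+1}$. We call the $2n$ vectors $e^i$ and $e^0-e^i$, $i=1,\ldots,n$, the \emph{bound factors}. They represent the functions $x_i$ and $1-x_i$. The feasible regions of the RLT (reformulation-linearization technique) relaxation and of the SDP-RLT relaxation are
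\begin{align*}
\cF_R&=\{Y\in\cS^{n+1}:\ Y_{00}=1,\ \ a^TYb\geq0\ \text{ for all bound factors } a,b\},\\
\cF_{RS}&=\{Y\in\cF_R:\ Y\succeq0\}.
\end{align*}
The linear inequalities are the McCormick inequalities, including those for the diagonal of $X$. Each of the bounds $x_i\geq 0$ and $x_i\leq 1$ is a sum of two of them. The SDP-RLT relaxation is
\[
\textrm{(RS)}\quad \ell^*_{RS}=\min\left\{\tfrac12\ip{Q}{X}+c^Tx:\ Y\in\cF_{RS}\right\}.
\]
It is \emph{exact} if $\ell^*_{RS}=\ell^*$ and \emph{inexact} if $\ell^*_{RS}<\ell^*$.

For $Y\in\cF_{RS}$, let $\cN(Y)$ be the convex cone of all $(Q,c)$ for which $Y$ is optimal in (RS). As usual in convex geometry, $Y$ is a \emph{vertex} if $\cN(Y)$ has nonempty interior. The vertices of a polytope are its extreme points. In general, vertices are the optimal solutions that can survive all small perturbations of the objective.

\subsection{Motivation and Contributions}

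Qiu and Y{\i}ld{\i}r{\i}m~\cite[Corollary 4.2]{QY} prove that all coordinates of a vertex of $\cF_R$ lie in $\{0,\frac12,1\}$. They use half-integral points to describe the instances with an exact RLT relaxation and to construct instances with an inexact one. For (RS), they observe that every point of the box is the optimal $x$ of some strictly convex instance~\cite[Lemma 5.1]{QY}. Those solutions move with the data, so the observation says nothing about vertices. They also ask for an algorithm that generates instances with an inexact SDP-RLT relaxation, and suggest a study of the extreme points and faces of $\cF_{RS}$ for this purpose~\cite[Section 6.2]{QY}.

There is good reason to expect half-integrality to extend to the vertices of $\cF_{RS}$, since the vertices of its closest semidefinite relatives are binary~\cite{LP,CT}. Our aim is to show that no such extension exists, even in a much weaker form. We prove the following results.

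\begin{enumerate}
\item For every $n\geq24$, $\cF_{RS}$ has vertices that are neither half-integral nor of rank one. It has $2^{\Theta(n^2)}$ vertices, and their largest rank is $n-\Theta(\sqrt n)$ (Propositions~\ref{main} and~\ref{count}).
\item A vector $\xi\in[0,1]^d$ equals $(x_1,\ldots,x_d)$ at a vertex of $\cF_{RS}$, for some $n$, if and only if its components are algebraic (Proposition~\ref{universal}).
\item The largest algebraic degree of an entry of a vertex is $2^{\Theta(n^2)}$ (Proposition~\ref{degree}). Thus B\'ezout's bound is attained up to the constant in the exponent, although all constraints have coefficients in $\{0,\pm1,\pm2\}$.
\item We give an algorithm that generates full-dimensional convex cones of instances with an inexact SDP-RLT relaxation (Proposition~\ref{generator}). It follows the approach proposed in~\cite{QY} and supplies the uniqueness of the optimal solution that was missing there.
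\end{enumerate}

Section~\ref{sec2} characterizes vertices and contains the upper bounds. The basic construction is in Section~\ref{sec3}, and its arithmetic consequences are in Section~\ref{sec4}. Section~\ref{sec5} presents the algorithm, Section~\ref{sec6} gives an example, and Section~\ref{sec7} lists open questions.

\subsection{Literature Review}

Half-integrality goes back to Padberg's study of the Boolean quadric polytope~\cite{Pad}. The convex hull of the rank-one points of $\cF_{RS}$ is studied in~\cite{BL}. Anstreicher and Burer~\cite{AB} show that it equals $\cF_{RS}$ if and only if $n\leq2$. Irrational optimal values of (RS) occur in small dimensions; see the four-variable instances of Zhang and Wang~\cite{ZW}.

The closest earlier results concern vertices of other semidefinite relaxations. Laurent and Poljak~\cite{LP} prove that the vertices of the elliptope are its rank-one matrices. De Carli Silva and Tun\c{c}el~\cite{CT} give a general formula for the dimension of a normal cone. They use it to prove the rank-one property for lifted theta bodies and for the semidefinite relaxation of the Boolean quadric polytope, also when the inequalities $X_{ij}\geq0$ are added. Lemma~\ref{criterion} below is a special case of their formula. We are not aware of an earlier example of a vertex of $\cF_{RS}$ of rank greater than one.

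Nie, Ranestad, and Sturmfels~\cite{NRS} study the algebraic degree of semidefinite programs with generic data. Fawzi and Safey El Din~\cite{FS} show that it can be exponential in the square of the matrix order. These results do not apply here, because $\cF_{RS}$ is a fixed set and a vertex does not depend on the objective.

We borrow several ideas. The language of flexes comes from rigidity theory and its adaptation to Gram matrices~\cite{SC}. Encoding arithmetic by incidences is the method of universality theorems such as Mn\"ev's~\cite{Mnev}. In Section~\ref{secdeg}, repeated squaring is taken from Khachiyan's example (see~\cite{PT}). The triangular arrangement of many scalar products in one matrix product is modeled on Strassen's degeneration of matrix multiplication~\cite{Str}. The transposition formula there is a form of the identity that three controlled-NOT gates make a swap~\cite{NC}.

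\subsection{Notation}

We write $\cS^n$ for the symmetric $n\times n$ matrices, $I$ for an identity matrix, $J$ for a matrix of ones, $\circ$ for the entrywise product, and $\otimes$ for the Kronecker product. Inequalities between matrices are entrywise, except for the semidefinite order $\succeq$. Inner products and norms are Euclidean (Frobenius for matrices). For a bound factor $a$, let $\bar a=e^0-a$. A pair $\{a,b\}$ of bound factors, possibly with $a=b$, is \emph{active} at $Y$ if $a^TYb=0$. A dot marks a variable of a linearized system.

\section{Optimality Conditions and Vertices}\label{sec2}

In this section, we derive a test for vertices from the optimality conditions and use it to bound their number, degree, and rank. Throughout, $Y\in\cF_{RS}$, and the columns of $P$ form a basis of the null space of $Y$.

\subsection{A Characterization of Vertices}

The problem (RS) is strictly feasible, so its optimality conditions are necessary and sufficient~\cite[Lemmas 5.2 and 5.3]{QY}. After the multipliers of the bounds are absorbed into those of the McCormick inequalities, the conditions state that $(Q,c)\in\cN(Y)$ if and only if
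\begin{equation}\label{kkt}
\begin{bmatrix}\mu&c^T\\c&Q\end{bmatrix}=\sum_{\{a,b\}\text{ active}}\lambda_{ab}\,(ab^T+ba^T)+PSP^T
\end{equation}
for some $\mu\in\R$, $\lambda\geq0$, and $S\succeq0$.

\begin{lemma}\label{criterion}
$Y$ is a vertex if and only if $D=0$ is the only $D\in\cS^{n+1}$ with
\begin{equation}\label{tangent}
D_{00}=0,\qquad P^TDP=0,\qquad a^TDb=0\ \text{ for all active }\{a,b\}.
\end{equation}
\end{lemma}
\begin{proof}
A convex cone has nonempty interior if and only if no nonzero linear functional vanishes on it. The linear functionals of $(Q,c)$ are the inner products of the left-hand side of \eqref{kkt} with matrices $D$ such that $D_{00}=0$. Such a functional vanishes on $\cN(Y)$ exactly when \eqref{tangent} holds.
\end{proof}

\begin{corollary}\label{padding}
Appending to a vertex a variable $x_{n+1}\in\{0,1\}$, with $X_{i,n+1}=x_ix_{n+1}$ for all $i$, gives a vertex of the same rank in dimension $n+1$.
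\end{corollary}
\begin{proof}
One of the two new bound factors, say $a$, lies in the null space of the extended matrix. It is therefore active with every bound factor, and \eqref{tangent} gives $Da=0$. The leading principal submatrix of $D$ of order $n+1$ satisfies \eqref{tangent} for the original vertex, so it vanishes. Hence $D=0$.
\end{proof}

We will apply Lemma~\ref{criterion} to Gram matrices. A \emph{configuration} is a list $v_0,\ldots,v_n\in\R^r$ with $v_0\neq0$. Its \emph{literals} are the vectors $v_i$ and their \emph{complements} $v_0-v_i$, $i=1,\ldots,n$. It is \emph{admissible} if any two literals have a nonnegative inner product.

A \emph{flex} is a list of velocities $\dot v_0,\ldots,\dot v_n\in\R^r$ such that
\begin{equation}\label{flex}
\ip{\dot u}{u'}+\ip{u}{\dot u'}=0\quad\text{for all literals $u,u'$ with }\ip{u}{u'}=0,
\end{equation}
where $v_0-v_i$ has velocity $\dot v_0-\dot v_i$. A flex is \emph{trivial} if there are a scalar $\tau$ and a skew-symmetric matrix $T$ with $\dot v_i=(\tau I+T)v_i$ for all $i$.

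\begin{lemma}\label{rigid}
Let the columns of $V=[v_0\ \cdots\ v_n]$ form an admissible configuration whose flexes are all trivial. Then $Y=V^TV/\|v_0\|^2$ is a vertex of $\cF_{RS}$.
\end{lemma}
\begin{proof}
The literals are the vectors $Va$, where $a$ is a bound factor, so $Y\in\cF_{RS}$. Let $D$ satisfy \eqref{tangent}, and let $\Pi$ be the orthogonal projector onto the range of $V^T$. Since $P^TDP=0$, we have $D=\Pi D+D\Pi-\Pi D\Pi$. Choose $\dot V$ with $V^T\dot V=\Pi D-\frac12\Pi D\Pi$, so that $D=V^T\dot V+\dot V^TV$. By \eqref{tangent}, the columns of $\dot V$ form a flex. It is trivial, so $D=2\tau V^TV$, and $D_{00}=0$ gives $D=0$.
\end{proof}

\subsection{Upper Bounds}

\begin{proposition}\label{upper}
The entries of a vertex of $\cF_{RS}$ generate a number field of degree at most $2^{(n+1)^2}$, and there are at most $2^{O(n^2)}$ vertices.
\end{proposition}
\begin{proof}
Let $Y$ be a vertex, and choose $P$ so that some of its rows form an identity matrix. Regard the other entries of $P$ and the entries of $Y$ as unknowns. Their number $\kappa$ is at most $\binom{n+2}{2}+\frac14(n+1)^2\leq(n+1)^2$. They satisfy
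\[
Y_{00}=1,\qquad YP=0,\qquad a^TYb=0\ \text{ for all active }\{a,b\}.
\]
If $(D,\dot P)$ solves the linearized system, then $DP+Y\dot P=0$. Hence $P^TDP=0$, and $D=0$ by Lemma~\ref{criterion}. The columns of $\dot P$ then lie in the range of $P$ and vanish on the identity rows, so $\dot P=0$.

Thus $(Y,P)$ is a nonsingular solution of some $\kappa$ of these equations, which have integer coefficients and degree at most two. By B\'ezout's theorem, this subsystem has at most $2^\kappa$ nonsingular complex solutions. The automorphisms of $\mathbb C$ permute them, which proves the first claim. There are $2^{O(n^2)}$ choices of active pairs, identity rows, and subsystems, which proves the second.
\end{proof}

\begin{proposition}\label{rankupper}
Every vertex of $\cF_{RS}$ has rank at most $n+\frac52-\sqrt{2n}$.
\end{proposition}
\begin{proof}
Suppose that two different active pairs involve the same entry $X_{ij}$. There are two cases.

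If the pairs are $\{a,b\}$ and $\{a,\bar b\}$, then $a^TYe^0=0$. Hence $a^TYa=-a^TY\bar a\leq0$, so $Ya=0$. Moreover, $a^TDb+a^TD\bar b=a^TDe^0$.

If they are $\{a,b\}$ and $\{\bar a,\bar b\}$, let $u=a-\bar b=b-\bar a$. Then $u^TYu=-a^TY\bar a-b^TY\bar b\leq0$, so $Yu=0$. Moreover, $a^TDb-\bar a^TD\bar b=u^TDe^0$.

Consequently, the last group of equations in \eqref{tangent} is implied by $P^TDe^0=0$ together with at most one equation for each entry $X_{ij}$, $i\leq j$. If $Y$ is a vertex of nullity $\rho$, counting equations gives
\[
\binom{n+2}{2}\leq1+\binom{\rho+1}{2}+\rho+\binom{n+1}{2}.
\]
Therefore $2n\leq\rho(\rho+3)$, and $\rho\geq\sqrt{2n}-\frac32$.
\end{proof}

\section{Vertices of Higher Rank}\label{sec3}

In this section, we turn solutions of certain bilinear systems into vertices.

Let $A\in[0,1]^{p_1\times k}$ and $B\in[0,1]^{k\times p_2}$ satisfy $AB\geq J$. We call $(A,B)$ a \emph{rigid pair} if $(\dot A,\dot B)=(0,0)$ is the only pair such that
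\begin{enumerate}
\item[(i)] $\dot A$ vanishes wherever $A$ has an entry in $\{0,1\}$, and likewise for $\dot B$ and $B$;
\item[(ii)] $(\dot AB+A\dot B)_{ij}=0$ whenever $(AB)_{ij}=1$.
\end{enumerate}
For instance, any two 0/1 matrices with $AB\geq J$ form a rigid pair. We assume that $k\geq1$ and that $p_1,p_2$ are either both positive or both zero. In particular, every row of $A$ has sum at least one.

\subsection{The Construction}

The configuration lies in the direct sum of a space of functions on a finite set and a plane. The functions carry $A$ and $B$. The plane contributes the term $-1$ that turns the equation $(AB)_{ij}=1$ into an orthogonality relation. The remaining vectors serve to remove all other degrees of freedom.

Let $\bK=\{1,\ldots,k\}$. Let $o,o_1,o_2$ be three further indices, and let $\bG$ be a set of three more. Put
\[
\bM=\bK\cup\{o_1,o_2\},\qquad \bT=\bM\cup\{o\},\qquad \Omega=\bT\cup\bG.
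\]
Define weights $\pi_\omega=1$ for $\omega\in\bT$ and $\pi_\omega=\frac13$ for $\omega\in\bG$. For $f\in[0,1]^\Omega$ and $z\in\R^2$, write
\[
[f,z]=\big((\sqrt{\pi_\omega}f_\omega)_{\omega\in\Omega},\,z\big)\in\R^{k+8}.
\]
A set in place of $f$ stands for its indicator function. The inner product of $[f,z]$ and $[f',z']$ is the sum of $\ip{z}{z'}$ and the \emph{overlap} $\sum_\omega\pi_\omega f_\omega f'_\omega$. We use the planar vectors
\[
z_0=(3,0),\qquad z_\pm=(1,\pm\sqrt2),\qquad w_\pm=\tfrac13(1,\pm2\sqrt2),
\]
and write $\bar z=z_0-z$. Note that $\ip{z_\pm}{\bar z_\pm}=\ip{w_\pm}{\bar w_\pm}=0$.

Let $v_0=[\Omega,z_0]$, so that the complement of $[f,z]$ is $[1-f,\bar z]$. The vectors $v_1,\ldots,v_n$ are the following.

\begin{itemize}
\item \emph{Atoms:} $u_\omega=[\{\omega\},0]$ for $\omega\in\Omega$.
\item \emph{Left vectors} $[f,z_+]$. There are five \emph{auxiliary} ones, given by the sets
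\[
\bM,\quad \bT,\quad \{o,o_1\},\quad \bG\cup\{o,o_1,o_2\},\quad \bG\cup\{o,o_2\}.
\]
Each row of $A$ gives one more, where $f$ equals that row on $\bK$, $f_o=1$, and $f=0$ elsewhere.
\item \emph{Right vectors} $[f,z_-]$. There are $k+5$ \emph{auxiliary} ones, given by the sets
\[
\bT,\quad \{o,\omega\}\ \ (\omega\in\bM),\quad \bG\cup\bK\cup\{o,o_1\},\quad \bG\cup\bK\cup\{o_1\}.
\]
Each column of $B$ gives one more, where $f$ equals that column on $\bK$, $f_{o_1}=f_{o_2}=1$, and $f=0$ elsewhere.
\item \emph{Anchors:} the six vectors $[\bM\cup(\bG\setminus\{g\}),w_\pm]$ for $g\in\bG$.
\end{itemize}

\begin{lemma}\label{admissible}
This configuration is admissible.
\end{lemma}
\begin{proof}
Overlaps are nonnegative. The only negative inner products between planar parts of literals are
\[
\ip{z_+}{z_-}=-1,\qquad \ip{w_\pm}{z_\mp}=-1,\qquad \ip{w_\pm}{\bar z_\pm}=-\tfrac23,\qquad \ip{w_+}{w_-}=-\tfrac79.
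\]
Every left vector, right vector, and anchor satisfies $\sum_{\omega\in\bM}f_\omega\geq1$. Since anchors contain $\bM$, this settles the second and fourth cases.

For the third case, a left or right vector either vanishes on $\bG$ or vanishes at some index of $\bM$. Its complement therefore has overlap at least $\frac23$ with every anchor.

For the first case, we need overlap at least one between each left and each right vector. The left vector $\bM$ has this property by the observation above. All other left vectors have $f_o=1$, so only right vectors with $f_o=0$ remain. A right vector from $B$ meets every auxiliary left vector in $o_1$ or $o_2$, and its overlap with a left vector from $A$ is an entry of $AB$. The right vector $\bG\cup\bK\cup\{o_1\}$ meets every auxiliary left vector in $o_1$ or in all of $\bG$, and its overlap with a left vector from $A$ is a row sum of $A$.
\end{proof}

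Let $Y(A,B)$ be the Gram matrix of the configuration divided by $\|v_0\|^2=k+13$.

\begin{proposition}\label{main}
If $(A,B)$ is a rigid pair, then $Y(A,B)$ is a vertex of $\cF_{RS}$ of rank $k+8$, where $n=p_1+p_2+2k+22$. Each number $A_{i\omega}/(k+13)$ is an entry of $X$, and the component of $x$ that corresponds to row $i$ of $A$ equals
\begin{equation}\label{coordinate}
\frac{4+\sum_{\omega}A_{i\omega}}{k+13}.
\end{equation}
\end{proposition}
\begin{proof}
The vectors span $\R^{k+8}$, and the stated entries come from inner products with the atoms and with $v_0$. By Lemmas~\ref{rigid} and~\ref{admissible}, it remains to show that every flex becomes zero after a trivial flex is subtracted.

\emph{Step 1: atoms.} Let $Tu_\omega$ be the component of $\dot u_\omega$ orthogonal to $u_\omega$. The atoms are pairwise orthogonal, so \eqref{flex} shows that $T$ extends to a skew-symmetric map. After subtracting this trivial flex, each $\dot u_\omega$ is a multiple of $u_\omega$.

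Define $\dot\pi$ and $\dot z_0$, as well as $\dot f$ and $\dot z$ for each literal $[f,z]$, by writing the velocities of $v_0$ and of $[f,z]$ as
\[
\Big(\Big(\frac{\dot\pi_\omega}{2\sqrt{\pi_\omega}}\Big)_\omega,\ \dot z_0\Big)
\quad\text{and}\quad
\Big(\Big(\frac{\dot\pi_\omega f_\omega}{2\sqrt{\pi_\omega}}+\sqrt{\pi_\omega}\,\dot f_\omega\Big)_\omega,\ \dot z\Big).
\]
The complement of $[f,z]$ then has $-\dot f$ and $\dot z_0-\dot z$ in place of $\dot f$ and $\dot z$. By subtracting an infinitesimal rotation of the plane, we may assume that $\dot z_0=(\delta,0)$.

If $f_\omega=0$, then $[f,z]$ is orthogonal to $u_\omega$, and \eqref{flex} gives $\dot f_\omega=0$. Applying this also to complements, we obtain
\begin{equation}\label{pinned}
\dot f_\omega=0\quad\text{whenever } f_\omega\in\{0,1\}.
\end{equation}
For orthogonal literals $[f,z]$ and $[f',z']$, equation \eqref{flex} now reads
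\begin{equation}\label{flex2}
\sum_{\omega}\Big(\dot\pi_\omega f_\omega f'_\omega+\pi_\omega(\dot f_\omega f'_\omega+f_\omega\dot f'_\omega)\Big)+\ip{\dot z}{z'}+\ip{z}{\dot z'}=0.
\end{equation}

\emph{Step 2: auxiliary vectors.} Consider two auxiliary vectors with the same planar part $z$, where the set of the first is contained in that of the second. Let $\dot z$ and $\dot z'$ be their planar velocities. Each vector is orthogonal to its own complement, and the first is orthogonal to the complement of the second. In all three cases the sum in \eqref{flex2} vanishes, so the numbers
\[
\ip{\dot z}{\bar z}+\ip{z}{\dot z_0-\dot z},\qquad
\ip{\dot z'}{\bar z}+\ip{z}{\dot z_0-\dot z'},\qquad
\ip{\dot z}{\bar z}+\ip{z}{\dot z_0-\dot z'}
\]
are all zero. Hence $\dot z-\dot z'$ is orthogonal to both $z$ and $\bar z$, and $\dot z=\dot z'$.

The auxiliary left sets are connected by inclusions, and so are the auxiliary right sets. They therefore have common planar velocities, which we write as $\dot z_\pm=(\alpha_\pm,\pm\sqrt2\,\beta_\pm)$. The first of the three equations becomes
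\begin{equation}\label{e1}
\alpha_\pm-4\beta_\pm=-\delta.
\end{equation}
Since $\ip{z_+}{z_-}\neq0$, we may subtract a multiple of the scaling flex $\dot v_i=v_i$ so that
\begin{equation}\label{e2}
\ip{\dot z_+}{z_-}+\ip{z_+}{\dot z_-}=(\alpha_+-2\beta_+)+(\alpha_--2\beta_-)=0.
\end{equation}
This preserves the normalizations of Step 1.

\emph{Step 3: weights.} A left and a right vector are orthogonal when their overlap is one. Apply \eqref{pinned}, \eqref{flex2}, and \eqref{e2} to the pairs of left and right sets
\[
(\bM,\{o,\omega\})\ \ (\omega\in\bM),\qquad (\{o,o_1\},\{o,o_2\}),\qquad (\bG\cup\{o,o_2\},\ \bG\cup\bK\cup\{o_1\}).
\]
We obtain $\dot\pi_\omega=0$ for all $\omega\in\bT$, and $\sum_{g\in\bG}\dot\pi_g=0$.

\emph{Step 4: anchors.} Consider the anchor $[\bM\cup(\bG\setminus\{g\}),w_\pm]$, with planar velocity $(\gamma,\pm\sqrt2\,\eta)$. It is orthogonal to its own complement, to $[\{o,o_1\},z_\mp]$, and to the complement $[\bG,\bar z_\pm]$ of $[\bT,z_\pm]$. By Step 3 and \eqref{e1}, the corresponding equations \eqref{flex2} are
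\[
7\gamma-8\eta+\delta=0,\qquad \gamma-2\eta=\tfrac13\delta,\qquad
-\dot\pi_g+2\gamma-2\eta+\tfrac13(\delta-\alpha_\pm-4\beta_\pm)=0.
\]
The first two give $\gamma=-\frac79\delta$ and $\eta=-\frac59\delta$ for all six anchors. The third then shows that $\dot\pi_g$ does not depend on $g$. Hence $\dot\pi=0$ and $\alpha_\pm+4\beta_\pm=-\frac13\delta$. Together with \eqref{e1}, this gives $\alpha_\pm=-\frac23\delta$ and $\beta_\pm=\frac1{12}\delta$. Now \eqref{e2} reads $-\frac53\delta=0$. It follows that $v_0$, the atoms, the auxiliary vectors, and the anchors all have velocity zero.

\emph{Step 5: the vectors from $A$ and $B$.} Such a vector $[f,z_\pm]$ is orthogonal to $[\{o,o_1\},z_\mp]$ and to $[\bG,\bar z_\pm]$. By \eqref{pinned}, \eqref{flex2}, and Step 4, its planar velocity is orthogonal to $z_\mp$ and to $\bar z_\pm$. These two vectors are linearly independent, so the planar velocity is zero.

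Collect the values $\dot f_\omega$, $\omega\in\bK$, in matrices $\dot A$ and $\dot B$. By \eqref{pinned} and \eqref{flex2}, they satisfy conditions (i) and (ii). Since $(A,B)$ is rigid, they vanish. All other $\dot f_\omega$ vanish by \eqref{pinned}.
\end{proof}

\subsection{The Number and the Rank of Vertices}

Pairs of 0/1 matrices already match two of the upper bounds of Section~\ref{sec2}.

\begin{proposition}\label{count}
The number of vertices of $\cF_{RS}$ is $2^{\Theta(n^2)}$, and at least $2^{n^2/8-O(n)}$ of them are rational. The largest rank of a vertex is $n-\Theta(\sqrt n)$.
\end{proposition}
\begin{proof}
The upper bounds are Propositions~\ref{upper} and~\ref{rankupper}. For large $n$, take $k=\lfloor n/4\rfloor$, $p_1=n-2k-23$, and $p_2=1$. Let $B$ be the first unit vector, and let $A$ be any 0/1 matrix whose first column consists of ones. By Proposition~\ref{main}, these pairs give $2^{p_1(k-1)}$ distinct rational vertices.

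For the rank, identify $\bK$ with an $s\times s$ grid. Let the rows of $A$ be the indicators of the grid rows, and let the columns of $B$ be those of the grid columns. Then $AB=J$. Delete from the configuration the $s^2$ right vectors $\{o,\omega\}$ with $\omega\in\bK$. The proof of Proposition~\ref{main} used them only to obtain $\dot\pi_\omega=0$ for $\omega\in\bK$ in Step 3.

The vectors from $A$ and $B$ are now given by subsets of $\bT$, so Step 2 applies to them as well. The grid row and the grid column through $\omega$ then yield $\dot\pi_\omega=0$. We thus obtain a vertex of rank $s^2+8$ with $n=s^2+2s+22$. Corollary~\ref{padding} covers the intermediate values of $n$.
\end{proof}

\section{Algebraic Numbers at Vertices}\label{sec4}

In this section, we encode polynomial equations in rigid pairs. Scalar equations determine which numbers occur at vertices. Matrix equations give the sharp order of the degree.

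\subsection{Matrix Systems}

A \emph{matrix system} of order $m$ and length $L$ has at most $L$ unknown $m\times m$ matrices and at most $L$ equations, each of one of the forms
\[
U=K,\qquad K\circ U=U',\qquad U+U'=U'',\qquad UU'=U''.
\]
Here $U,U',U''$ are unknowns and $K$ is a 0/1 matrix that may depend on the equation. A solution is \emph{regular} if the system linearized at that solution has only the zero solution.

\begin{lemma}\label{encode}
Suppose that a matrix system of order $m$ and length $L$ has a regular solution with all entries in $[0,1]$. Then there is a rigid pair with $p_1+p_2+k=O(Lm)$ such that every entry of the solution is an entry of $A$. If $m=1$, each equation $UU'=U''$ has its own row of $A$, in which one entry equals $1-U'$ and all others are 0 or 1.
\end{lemma}
\begin{proof}
By introducing copies through $J\circ U=U'$, we may assume that the unknowns within each equation are distinct. We build matrices $A_0$ and $B_0$ from $m\times m$ blocks, where unspecified blocks are zero. The first block row of $A_0$ contains the value $U$ and the matrix $\bar U=J-U$ for each unknown. We choose the other blocks so that conditions (i) and (ii) imply the linearized system.

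For each unknown $U$, add a block column to $B_0$ with identity blocks opposite $U$ and $\bar U$. Its product with the first block row is $J$, so (i) and (ii) force the velocity of $\bar U$ to be $-\dot U$. An equation $U=K$ needs nothing further, by (i). For $U+U'=U''$, add a block column whose product with the first block row is $U+U'+\bar U''=J$. For $K\circ U=U'$, add one with product $U+\bar U'$. Where $K$ is one, this product is one and (ii) applies. Where $K$ is zero, $U'$ is zero and (i) applies.

For $UU'=U''$, add one block row and two block columns to $A_0$, and two block rows and two block columns to $B_0$. Fill them so that the relevant blocks are
\[
\begin{bmatrix}U&\bar U''&\bar U'&0&I\\ I&0&0&Z&I\end{bmatrix}
\begin{bmatrix}W&0\\ I&0\\ 0&I\\ I&I\\ 0&W'\end{bmatrix}
=\begin{bmatrix}UW+\bar U''&\bar U'+W'\\ W+Z&Z+W'\end{bmatrix},
\]
with $W=W'=U'$ and $Z=J-U'$. All four blocks on the right equal $J$. Conditions (i) and (ii) therefore give $\dot W=\dot W'=-\dot Z=\dot U'$ and $\dot UU'+U\dot U'=\dot U''$.

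By regularity, (i) and (ii) force $(\dot A_0,\dot B_0)=(0,0)$. It remains to ensure $AB\geq J$. Let $K_0$ be the 0/1 matrix that marks the entries of $A_0B_0$ smaller than one, and put
\[
A=\begin{bmatrix}A_0&I\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\K_0\end{bmatrix}.
\]
Then $AB\geq J$, the new entries are 0 or 1, and the entries of the product that were equal to one are unchanged. Hence $(A,B)$ is rigid. The row required for $m=1$ is the one that contains $Z$.
\end{proof}

\subsection{The Coordinates of Vertices}

The next result is the counterpart for $\cF_{RS}$ of the half-integrality of $\cF_R$.

\begin{proposition}\label{universal}
Let $\xi\in[0,1]^d$. There exist $n\geq d$ and a vertex of $\cF_{RS}$ with $(x_1,\ldots,x_d)=\xi$ if and only if all components of $\xi$ are algebraic.
\end{proposition}
\begin{proof}
Necessity follows from Proposition~\ref{upper}. For sufficiency, the variables may be reordered, so by Corollary~\ref{padding} we may assume that $0<\xi_i<1$ for all $i$.

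Write the minimal polynomial of $\xi_i$ over $\mathbb Z$ as $\chi^+-\chi^-$, where $\chi^\pm$ have nonnegative integer coefficients. The constant $\frac12$ is defined by $U+U=1$. For a large integer $l$, the equation $2^{-l}\chi^+(\xi_i)=2^{-l}\chi^-(\xi_i)$ can therefore be written as a matrix system of order one with all values in $[0,1]$. The solution is regular because $\xi_i$ is a simple root.

Let $h$ be a large integer. Starting from $\xi_i$, double $h$ times modulo one. If the current value $\theta$ is at most $\frac12$, use $\theta'=\theta+\theta$; otherwise use $1-\theta'=(1-\theta)+(1-\theta)$. This preserves regularity and produces $\theta_i\in[0,1]$ with $2^h\xi_i-\theta_i\in\mathbb Z$. Finally, add an equation that multiplies $1$ by $1-\theta_i$.

Apply Lemma~\ref{encode} to the union of these $d$ systems. We obtain a rigid pair with $k=O(h)$, where the constant depends on $\xi$. For each $i$, the matrix $A$ has a separate row whose sum is congruent to $2^h\xi_i$ modulo one.

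Appending 0/1 columns to $A$ and zero rows to $B$ preserves rigidity. We append them until $k=2^h-13$, and choose their entries so that the row for $\xi_i$ has sum $2^h\xi_i-4$. This requires $2^h\xi_i-O(h)$ ones in $2^h-O(h)$ new positions, which is possible for large $h$. By \eqref{coordinate}, the corresponding component of $x$ at the vertex $Y(A,B)$ is $\xi_i$.
\end{proof}

\subsection{The Algebraic Degree of Vertices}\label{secdeg}

Scalar systems cost a constant number of variables per operation, so they only give degree $2^{O(n)}$. To reach $2^{\Omega(n^2)}$, we need $\Omega(m^2)$ successive squarings in a matrix system of order $m$ and \emph{constant} length. We place all of them in a single matrix product.

Let $s\geq4$ be a power of two and let $m=s^2$. We index rows and columns by pairs $i=(i_1,i_2)\in\{0,\ldots,s-1\}^2$. Let $\Lambda=\{0,\ldots,s/2-1\}^2$ and $N=m^2/16$. Number the positions $(i,j)\in\Lambda\times\Lambda$ by $t=1,\ldots,N$ in the lexicographic order of
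\[
(i_1-j_1,\ i_1,\ i_2-j_2,\ i_2).
\]
We identify $y\in\R^N$ with the $m\times m$ matrix that has $y_t$ in position $t$ and zeros outside $\Lambda\times\Lambda$. For the position $t=(i,j)$, define
\[
\phi_t(y)=\sum_{d}y_{i,j+d}\;y_{i+d,j},
\]
where $d$ ranges over all vectors in $\mathbb Z^2$ with $i+d,j+d\in\Lambda$. If $d\neq0$, the two positions $(i,j+d)$ and $(i+d,j)$ lie on opposite sides of $(i,j)$ in our order. Therefore,
\begin{equation}\label{triangular}
\phi_t(y)=y_t^2+\big(\text{a sum of products } y_{t'}y_{t''}\text{ with } t'<t<t''\big).
\end{equation}

Let $y^L$ and $y^R$ be obtained from $y$ by moving the entry in each position $(i,j)\in\Lambda\times\Lambda$ to $(i,i+j)$ and to $(i+j,j)$, respectively. Then
\begin{equation}\label{product}
\phi_t(y)=(y^Ly^R)_{ij}.
\end{equation}
Finally, let $\Psi(y)=\big(\frac13\phi_N(y),\phi_1(y),\ldots,\phi_{N-1}(y)\big)$, and let $E$ be the first unit vector of $\R^N$.

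\begin{lemma}\label{cyclic}
Let $\epsilon\leq\frac18$ be a power of $\frac12$. The equation $y=\epsilon E+\Psi(y)$ has a solution $y\geq0$ with $\|y\|\leq2\epsilon$ at which its Jacobian is nonsingular. The algebraic degree of $y_1$ is at least $2^N$.
\end{lemma}
\begin{proof}
By \eqref{product}, $\|\Psi(y)\|\leq\|y\|^2$, and the derivative of $\Psi$ has operator norm at most $2\|y\|$. Hence $y\mapsto\epsilon E+\Psi(y)$ maps $\{y\geq0:\|y\|\leq2\epsilon\}$ into itself, with derivative of norm at most $\frac12$. Its fixed point is a nonsingular solution, and it is algebraic as in the proof of Proposition~\ref{upper}.

Let $\nu$ extend the 3-adic valuation to $\mathbb Q(y_1,\ldots,y_N)$, so that $\nu(3)=1$ and $\nu(\epsilon)=0$. By \eqref{triangular}, the equations are
\[
y_{t+1}=\phi_t(y)\quad(t<N),\qquad y_N^2=\phi_N(y)=3(y_1-\epsilon).
\]

We claim that $\sigma=\min_t\nu(y_t)$ is positive. Suppose that $\sigma\leq0$, and let $t$ be the last index with $\nu(y_t)=\sigma$. By \eqref{triangular}, $\nu(\phi_t(y))=2\sigma\leq\sigma$. If $t<N$, this contradicts $\nu(y_{t+1})>\sigma$. If $t=N$, it contradicts $\nu(3(y_1-\epsilon))\geq1+\sigma$. This proves the claim.

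It follows that $\nu(y_1-\epsilon)=0$ and $\nu(y_N)=\frac12$. We show by downward induction that $\nu(y_t)=2^{t-1-N}$. If this holds for all indices greater than $t$, then every product $y_{t'}y_{t''}$ in \eqref{triangular} has valuation at least $\sigma+\nu(y_{t+1})>\nu(y_{t+1})$. Hence $2\nu(y_t)=\nu(y_{t+1})$, as required.

Thus $\nu(y_1)=2^{-N}$. In a nontrivial rational polynomial relation for $y_1$, two nonzero terms must have the same valuation. Their exponents then differ by a nonzero multiple of $2^N$.
\end{proof}

The maps $y\mapsto y^L$ and $y\mapsto y^R$ shift each row or column by a different amount, so they are not single operations of a matrix system. The next lemma shows that a constant number of operations suffices. This is the reason for using indices with two digits.

We call the following operations on $m\times m$ matrices \emph{elementary}: addition, subtraction, division by a positive integer at most $m$, and left, right, or entrywise multiplication by a fixed 0/1 matrix.

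\begin{lemma}\label{routing}
The matrix $\Psi(y)$ can be computed from $y$ by one product of two computed matrices and a number of elementary operations that does not depend on $m$.
\end{lemma}
\begin{proof}
Let $\cR$ be the involution that moves the entry in row $(i_1,i_2)$ and column $(j_1,j_2)$ to row $(i_1,j_1)$ and column $(i_2,j_2)$. We first compute $\cR$. For fixed $i_1$ and $j_2$, it transposes the $s\times s$ slice indexed by $(i_2,j_1)$.

Identify $\{0,\ldots,s-1\}$ with a vector space over the field with two elements, and let $H_{uv}=(-1)^{u\cdot v}$. For an $s\times s$ matrix $Z$, put $\Theta(Z)=\frac1sH\circ(HZH)$. If $Z$ is the matrix unit in position $(a,b)$, orthogonality of characters gives
\[
\Theta(Z)_{uv}=\tfrac1s(-1)^{u\cdot v+a\cdot u+b\cdot v},\qquad
\Theta^2(Z)_{uv}=\tfrac1s(-1)^{a\cdot b+b\cdot u+a\cdot v},\qquad
\Theta^3(Z)=Z^T.
\]
By linearity, $\Theta^3$ is transposition. The map
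\[
U\mapsto\tfrac1s\,M\circ\big((I\otimes H)\,U\,(H\otimes I)\big),\qquad M_{ij}=H_{i_2j_1},
\]
applies $\Theta$ to all slices at once, so its third iterate is $\cR$. Each fixed matrix here is a difference of two 0/1 matrices. Hence $\cR$ takes $O(1)$ elementary operations.

Let $K$ be the 0/1 matrix that sends the unit vector with index $(u,v)\in\Lambda$ to that with index $(u,u+v)$, and the other unit vectors to zero. Then $y^L=\cR(K\cR(y)K^T)$. The same formula with $(u+v,v)$ gives $y^R$. By \eqref{product}, one matrix product now yields all $\phi_t(y)$.

It remains to shift these values cyclically. After applying $\cR$, our numbering reads the submatrix indexed by $\Lambda\times\Lambda$ row by row, for a fixed ordering of its rows and columns. The shift is therefore a sum of three maps of the form $U\mapsto K'UK''$ with 0/1 matrices $K',K''$. The first moves entries to the next column. The second moves the last entry of a row to the start of the next row. The third moves the final entry to the first position, and we divide its result by 3. All three discard the entries outside the submatrix. A last application of $\cR$ gives $\Psi(y)$.
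\end{proof}

\begin{proposition}\label{degree}
The largest algebraic degree of an entry of a vertex of $\cF_{RS}$ is $2^{\Theta(n^2)}$.
\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{upper}. For the lower bound, extend $\Psi$ to all $m\times m$ matrices $U$ by first deleting the entries outside $\Lambda\times\Lambda$. In the computation of Lemma~\ref{routing}, carry each intermediate matrix as a formal difference of two matrices, starting from $U-0$. This gives a subtraction-free computation of constant length, with outputs $\Psi^+$ and $\Psi^-$ such that $\Psi=\Psi^+-\Psi^-$. The equation of Lemma~\ref{cyclic} becomes
\begin{equation}\label{monotone}
U+\Psi^-(U)=\epsilon E+\Psi^+(U).
\end{equation}
If the entries of $U$ lie in $[0,2\epsilon]$ and $\epsilon\leq 1$, then the entries of all computed matrices, including both sides of \eqref{monotone}, lie in $[0,m^C\epsilon]$. Here $C$ is a positive integer independent of $m$ and $\epsilon$. Take $\epsilon=m^{-C}$. The matrix $\epsilon E$ is obtained from $E$ by $C$ divisions by $m$.

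Division by an integer $l\leq m$ is multiplication by $\Delta=\frac1lI$. This matrix is the unique solution of the linear equations
\[
I\circ\Delta=\Delta,\qquad (\Delta K_l)J=J,
\]
where $K_l$ has ones in its first $l$ columns and zeros elsewhere. The entries of $\Delta$ and $\Delta K_l$ lie in $[0,1]$.

We have thus written \eqref{monotone} as a matrix system of order $m$ and constant length. Lemma~\ref{cyclic} provides a solution with entries in $[0,1]$. In the linearized system, $\dot U$ determines all other velocities and satisfies $\dot U=\Psi'(U)\dot U$. The solution is therefore regular.

By Lemma~\ref{encode} and Proposition~\ref{main}, there is a vertex with $n=O(m)$ that has the entry $y_1/(k+13)$, whose degree is at least $2^{m^2/16}$. Since $m$ may be any power of four that is at least 16, Corollary~\ref{padding} gives the claim for all large $n$.
\end{proof}

\section{Construction of Instances with Inexact SDP-RLT Relaxations}\label{sec5}

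In this section, we return to the question of generating inexact instances. As noted in~\cite[Section 6.2]{QY}, the conditions \eqref{kkt} can make any designated $Y$ optimal. This does not prove inexactness, because a rank-one point might be optimal as well. Designating a vertex removes the difficulty.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require A rigid pair $(A,B)$, e.g., two 0/1 matrices with $AB\geq J$; $n\geq p_1+p_2+2k+22$
\Ensure $(Q,c)$ with $\ell^*_{RS}<\ell^*$
\State Form $Y(A,B)$ and append zero rows and columns to obtain $Y\in\cS^{n+1}$.
\State Compute a matrix $P$ whose columns form a basis of the null space of $Y$.
\State Pick any $\lambda_{ab}>0$ for each pair $\{a,b\}$ that is active at $Y$.
\State Pick any positive definite matrix $S$.
\State Read off $(Q,c)$ from the right-hand side of \eqref{kkt}.
\end{algorithmic}
\caption{(BoxQP) Instance with an Inexact SDP-RLT Relaxation}\label{alg}
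\end{algorithm}

\begin{proposition}\label{generator}
For a given input, the possible outputs of Algorithm~\ref{alg} are exactly the interior points of $\cN(Y)$. For each of them, $Y$ is the unique optimal solution of (RS), and $\ell^*_{RS}<\ell^*$. In particular, both properties persist under sufficiently small perturbations of $(Q,c)$.
\end{proposition}
\begin{proof}
By \eqref{kkt}, $\cN(Y)$ is a linear image of the cone $\{(\lambda,S):\lambda\geq0,\ S\succeq0\}$. The outputs form the image of the interior of this cone, which is the relative interior of $\cN(Y)$. By Proposition~\ref{main} and Corollary~\ref{padding}, $Y$ is a vertex, so the relative interior is the interior.

If some $Y'\neq Y$ were also optimal, an arbitrarily small change of $(Q,c)$ would make $Y'$ strictly better than $Y$. This is impossible at an interior point of $\cN(Y)$. If the relaxation were exact, a minimizer of (BoxQP) would give an optimal solution of (RS) of rank one. However, $Y$ has rank $k+8$.
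\end{proof}

For rational $A$ and $B$, the matrix $Y$ is rational. With rational $\lambda$ and $S$, the algorithm then runs in time polynomial in $n$ and the size of these data.

\section{An Example and Discussion}\label{sec6}

\begin{example}
Take $k=1$ and $p_1=p_2=0$. The configuration has 7 atoms, 5 left vectors, 6 right vectors, and 6 anchors, so $n=24$ and $\|v_0\|^2=14$. The vertex is rational and has rank 9. The components of $x$ that correspond to the atoms are $\frac1{14}$ (four times) and $\frac1{42}$ (three times). By Corollary~\ref{padding}, $\cF_{RS}$ has a vertex that is neither half-integral nor of rank one for every $n\geq24$.
\end{example}

When $A$ and $B$ are 0/1 matrices, every vector of the configuration is orthogonal to its complement, so $X_{ii}=x_i$ for all $i$. The vertices in this example and in Proposition~\ref{count} are therefore also vertices of the SDP-RLT relaxation of \emph{binary} quadratic programming, which adds these equations to $\cF_{RS}$. Hence the rank-one theorems of~\cite{LP,CT} do not extend to the full family of McCormick inequalities.

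Distinct vertices have cones $\cN(Y)$ with disjoint interiors. Algorithm~\ref{alg} thus produces at least $2^{n^2/8-O(n)}$ disjoint open convex cones of inexact instances. It does not produce every inexact instance, and it provides the value $\ell^*_{RS}$ but not $\ell^*$.

\section{Concluding Remarks}\label{sec7}

We have shown that adding the semidefinite constraint to the RLT relaxation enlarges the set of possible vertex coordinates from $\{0,\frac12,1\}$ to all algebraic numbers in $[0,1]$. We also determined, up to constant factors, the logarithm of the number of vertices, the logarithm of their largest degree, and their smallest nullity.

We made no attempt to optimize the constants. By~\cite{AB} and the example above, the smallest $n$ for which $\cF_{RS}$ has a vertex of rank greater than one lies between 3 and 24, and it would be interesting to find it. The irrational vertices constructed here have $X_{ii}<x_i$ for some $i$. We leave open whether Propositions~\ref{universal} and~\ref{degree} also hold for the relaxation of binary quadratic programming.

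\end{document}
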